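# How Many Identical Agents Is a Specialized Team Worth? A Worst-Case Story for Trajectory Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Running $m$ identical agents on $m$ replicas of a simulator yields $m$ times more data. De Paola et al. (2025) ask whether specialized policies can do better, and they name trajectory entropy as the next objective to study. For that objective, we determine how large the improvement can be. We count how many identical Markov agents, possibly time-dependent, are needed to match the expected empirical trajectory entropy of $m$ specialized agents up to $\epsilon$, in the worst case over finite environments. For every fixed horizon $T\ge2$, two actions, and fixed $\epsilon<1/(8T)$, the answer is $m^{\lfloor T/2\rfloor+1+o(1)}$. For unrestricted horizons and any fixed $\epsilon>0$, it is $m^{\Theta(\log\log m)}$. The lower bounds use environments with at most $m$ states and independent specialists with deterministic stationary policies. The upper bounds hold even against teams with memory and communication.

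## 1. Introduction

When no reward is available, the quality of exploration is often measured by the entropy of the collected data (Hazan et al., 2019). One can take the entropy of the visited states or that of whole trajectories (Tiapkin et al., 2023). With a finite number of episodes, the relevant quantity is the entropy of the *empirical* distribution, and optimizing it is a different problem from optimizing its limit (Mutti et al., 2022b).

As an illustration, consider stress-testing a stochastic simulator on a cluster. Each worker produces one run, and a run that duplicates another is wasted. We can give every worker its own policy, or we can deploy one randomized policy and rent more workers. We would like to know the exchange rate between the two options.

De Paola et al. (2025) brought this comparison into maximum entropy exploration. They prove a concentration bound for independent samples, valid for states and trajectories alike, and argue from it that specialized agents need fewer samples. Their analysis does not determine the size of the saving, and it leaves the parallel trajectory objective for future work. This raises two questions:

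> *Can $m$ specialized agents be worth superlinearly many identical ones for trajectory entropy?*
>
> *What is the largest acceleration that any method could obtain?*

For the limiting objective, specialization is useless, since a single Markov policy maximizes trajectory entropy (Tiapkin et al., 2023). With finitely many episodes, we show that the acceleration can be nearly quadratic already at horizon two. Its worst-case exponent grows by one every two steps, and it saturates at order $\log\log m$.

**Original Contributions.**

- We define the *worth* of a team as the number of identical Markov agents needed to match its empirical trajectory entropy up to $\epsilon$ (Section 3).
- We find the exact worst-case exponent $\lfloor T/2\rfloor+1$ for each fixed horizon, with two actions and fixed $\epsilon<1/(8T)$. Over all horizons, for fixed $\epsilon$, we find the exponent up to a constant factor (Section 4).
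- We give two explicit shared policies that attain the upper bounds (Section 5).
- We construct the environments for the lower bounds. In them, memoryless specialists store one bit in their own actions while their pooled actions still look uniformly random (Section 6).

## 2. Preliminaries

**Notation.** Logarithms are natural, $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$, and $\oplus$ is addition modulo two. We write $\mathcal H$ for Shannon entropy and $D_{KL}$ for Kullback–Leibler divergence. The *surprise* of an outcome $\tau$ under a distribution $p$ is $-\log p(\tau)$.

**Interaction Model.** Agents act in replicas of a reward-free Markov decision process (MDP) $(\mathcal S,\mathcal A,P,\mu,T)$. The sets $\mathcal S$ and $\mathcal A$ are finite, $P$ is the transition kernel, $\mu$ is the initial distribution, and $T$ is the horizon. As in De Paola et al. (2025), a trajectory is $\tau=(s_0,a_0,\dots,a_{T-1},s_T)$, and all actions are available in every state. The history $h_t$ is the prefix of $\tau$ ending in $s_t$.

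A *policy* $\pi(a\mid h_t)$ induces a trajectory law $p_\pi$. It is *Markov* if it depends only on $(t,s_t)$, and *stationary* if it depends only on $s_t$. An MDP is *layered* if the state determines $t$, in which case these two classes coincide.

**Trajectory Entropy Maximization in MDPs.** The infinite-trials optimum $\mathcal H^\star=\max_\pi\mathcal H(p_\pi)$ is given by regularized Bellman equations (Tiapkin et al., 2023). Set $V_T=0$ and

$$Q_t(s,a)=\mathcal H(P(\cdot\mid s,a))+\mathbb E_{s'\sim P(\cdot\mid s,a)}V_{t+1}(s'),\qquad V_t(s)=\log\sum_a e^{Q_t(s,a)}.$$

Let $\pi_t^\star(a\mid s)=e^{Q_t(s,a)-V_t(s)}$. Then every policy satisfies

$$\mathcal H(p_\pi)=\mathcal H^\star-\mathbb E_\pi\sum_{t=0}^{T-1}D_{KL}\big(\pi(\cdot\mid h_t)\,\|\,\pi_t^\star(\cdot\mid s_t)\big),\tag{1}$$

where $\mathcal H^\star=\mathcal H(\mu)+\mathbb E_\mu V_0(s_0)$. To check this, substitute $\log\pi^\star_t=Q_t-V_t$, telescope the values, and apply the chain rule. We call the $t$-th divergence the *cost* of step $t$.

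## 3. Problem Formulation

**Definition 3.1 (Teams).** A *team* $\mathcal T$ of $m$ agents is a random tuple $(\tau^1,\dots,\tau^m)$ in which each $\tau^i$ has the law of some policy. Its *average law* $\bar p$ is the mean of these $m$ laws. A team is *specialized* if its trajectories are independent and each agent runs a deterministic stationary policy.

General teams may have dependent trajectories, so they include agents that communicate or act one after another. The average law is itself the law of a policy, namely $\bar\pi(a\mid h)=\bar p(a_t=a\mid h_t=h)$.

**Definition 3.2 (Parallel Trajectory Objective in Finite Trials).** Let $\rho$ be the empirical distribution of $\tau^1,\dots,\tau^m$. The value of the team is $\mathcal J(\mathcal T)=\mathbb E\,\mathcal H(\rho)$. We write $\mathcal J_M(\pi)$ for the value of $M$ independent agents that all run $\pi$.

This is the single-trial parallel objective of De Paola et al. (2025), with trajectories in place of states. The quantity $\mathcal J_M(\pi)$ corresponds to their baseline of one agent with $M$ episodes.

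> **Worth of a Team**
>
> $$W_\epsilon(\mathcal T)=\min\big\{M\ge1:\ \mathcal J_M(\pi)\ge\mathcal J(\mathcal T)-\epsilon\ \text{ for some Markov policy }\pi\big\}.$$

The shared policy may be tuned to the MDP and to $M$. A lower bound on $W_\epsilon$ therefore holds however that policy is trained.

Our proofs work with the *clipped entropy*

$$\mathcal H_M(p)=\mathbb E_{\tau\sim p}\min\{-\log p(\tau),\log M\}.$$

**Lemma 3.3.** *Every team of $m$ agents satisfies $\mathcal J(\mathcal T)\le\mathcal H_m(\bar p)$. Conversely, let $\pi$ be any policy, and let $C(\tau)\le-\log p_\pi(\tau)$ on the support of $p_\pi$. Then, for every $\theta\ge0$,*

$$\mathcal J_M(\pi)\ge\mathbb E_\pi\min\{C,\theta\}-\log(1+e^\theta/M).\tag{2}$$

*Moreover,*

$$\mathcal J_M(\pi)\ge\mathcal H(p_\pi)-|\operatorname{supp}p_\pi|/M.\tag{3}$$

In words, a sample of size $M$ gets no credit for surprise above $\log M$.

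## 4. Optimal Acceleration in Parallel Settings

**Key Remarks.** The upper bounds hold for all teams, while the lower bounds need only specialized ones. The hard MDPs depend on $m$. They are layered, so allowing the shared policy to depend on time makes no difference there. In a non-layered MDP, our upper bounds may use a time-dependent policy. All proofs are in Appendix A.

> **Theorem 4.1 (Fixed Horizon).** *Let $T\ge2$ and $k=\lfloor T/2\rfloor+1$.*
>
> *(a) In every MDP with horizon $T$, every team of $m\ge2$ agents satisfies, for $0<\epsilon\le1$,*
> $$W_\epsilon(\mathcal T)\le(2T|\mathcal A|\,m/\epsilon)^k.$$
> *Whatever the number of actions, $W_\epsilon(\mathcal T)=O_{T,\epsilon}(m^{k+1/2})$.*
>
> *(b) For every $\delta>0$ and all $m\ge m_0(T,\delta)$, there is a layered MDP with horizon $T$, two actions and at most $m$ states in which a specialized team of $m$ agents attains*
> $$\mathcal J(\mathcal T)\ge\mathcal H^\star-\delta,$$
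> *whereas every Markov policy $\pi$ satisfies*
> $$\mathcal J_M(\pi)\le\mathcal H^\star-\frac1{8T}\qquad\text{for all }M\le m^{k-\delta}.$$

Part (b) is a separation in concentration rates. A single Markov policy attains $\mathcal H^\star$ in the limit, but no Markov policy approaches it with substantially fewer than $m^k$ episodes. The specialists approach it with $m$.

The exponent does not grow indefinitely with the horizon.

> **Theorem 4.2 (Any Horizon).**
>
> *(a) For every MDP and every $m\ge2$, there is a Markov policy $\pi$ such that, for every team of $m$ agents and every $M\ge1$,*
> $$\mathcal J_M(\pi)\ge\big(1-M^{-1/\log m}\big)\mathcal J(\mathcal T)-\log2.$$
> *For $0<\epsilon\le\log m$, the same policy gives*
> $$W_\epsilon(\mathcal T)\le\Big\lceil\frac2\epsilon\,m^{\log(2\epsilon^{-1}\log m)}\Big\rceil.$$
>
> *(b) Let $\epsilon\ge1$, and let $n\ge1$ be an integer with $\log m\ge10^{6(n+1)}\epsilon$. There is a layered MDP with two actions, at most $m$ states and horizon at most $204n\epsilon$, and a specialized team $\mathcal T$ of $m$ agents, such that*
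> $$W_\epsilon(\mathcal T)>m^{n/2}.$$
> *More generally, every team $\mathcal T'$ of at most $m^{n/2}$ agents that run at most $L$ distinct Markov policies has $\mathcal J(\mathcal T')<\mathcal J(\mathcal T)-\epsilon+\log L$.*

**Corollary 4.3.** *As $m\to\infty$, the largest worth of a specialized team of $m$ agents is:*

1. *$m^{\lfloor T/2\rfloor+1+o(1)}$ over two-action MDPs with horizon $T$, for fixed $T\ge2$ and fixed $0<\epsilon<1/(8T)$;*
2. *between $m^{(1/28-o(1))\log\log m}$ and $m^{(1+o(1))\log\log m}$ over all MDPs, for fixed $\epsilon>0$.*

*The same estimates hold for general teams.*

Partial specialization does not close the gap. Taking $\epsilon=1+(\log m)^{0.99}$ in Theorem 4.2(b) shows that a team with as many as $\exp((\log m)^{0.99})$ distinct Markov policies can still need $m^{\Omega(\log\log m)}$ agents to come within one nat.

**Primary Insight.** An agent that has already accumulated surprise close to $\log m$ gains nothing from more. It should trade a chance of a large further surprise for a smaller, certain one. Doing so requires memory. Indeed, (2) with $C=-\log\bar p$ and $\theta=\log m$ shows that $\lceil m/\epsilon\rceil$ copies of the history-dependent policy $\bar\pi$ always match the team up to $\epsilon$.

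A Markov agent can store information in the state through its actions. If all agents use the same code, their actions become predictable and entropy is lost. Specialists can use different codes and avoid this loss.

## 5. Shared Policies for a Handful of Trials

Both upper bounds assign to each step a *credit* no larger than its surprise. We show that the total credit $C$ has a large mean and a controlled upper tail, and then apply (2).

**Fixed Horizon.** We use the classical occupancy-matching policy $\pi_t(a\mid s)=\bar p(a_t=a\mid s_t=s)$ of Derman and Strauch (1966). The factor $1/2$ in the exponent has a simple origin. A very surprising transition typically lands in a rarely visited state. Such a state reveals that the budget $\log m$ is already spent, so the next step needs no credit. Hence two consecutive steps need only about $\log m$ credit in total.

**Any Horizon.** Here we clip the value function at every step.

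> **Algorithm 1: Clipped Backward Induction**
>
> 1. Set $B=\log m$ and $U_T=0$.
> 2. For $t=T-1,\dots,0$ and every state $s$, maximize over action distributions $\nu$:
> $$U_t(s)=\max_\nu\sum_{a,s'}\nu(a)P(s'\mid s,a)\min\Big\{B,\ -\log\big(\nu(a)P(s'\mid s,a)\big)+U_{t+1}(s')\Big\}.$$
> 3. Output a maximizer as $\pi_t(\cdot\mid s)$.

Terms of probability zero are omitted, and each maximization is a concave program. The clipping keeps the expected remaining credit at most $B$ in every state. This forces $C$ to have an exponential tail at scale $B$, which is the source of the exponent $\log\log m$.

## 6. Environments Where Specialization Pays

The construction has positive integer parameters $N,\ell,K$, a probability $0<q\le1/2$, and a horizon $T\ge N(\ell+1)$. We set $\Delta=\ell+4$ and assume

$$q\log K\ge\Delta.\tag{4}$$

**States.** The actions are $0$ and $1$. Round $j\in[N]$ consists of the times $t_j,\dots,t_j+\ell$, where $t_j=(j-1)(\ell+1)$. A state $(t,y,b,u)$ records:

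- the time $t\in\{0,\dots,T\}$;
- the next round $y\in[N+1]$ that the agent will play, where $N+1$ means *retired*;
- the previous action $b\in\{0,1\}$;
- a *tag* $u\in\{0,\dots,K\}$.

We keep only reachable states, and make those with $t=T$ absorbing. Initially $t=b=0$ and $y$ is uniform on $[N]$. Independently, the tag is uniform on $[K]$ with probability $q$, and is $0$ otherwise.

**Transitions.** A state with $y=j\le N$ and $t=t_j+\ell$ is a *decision state*. At every other state with $t<T$, action $a$ leads to $(t+1,y,a,0)$. In particular, a tag is visible for one step only. At a decision state, $t$ and $b$ are updated in the same way, and $(y,u)$ changes as follows.

- **Action 0 (gamble).** With probability $1-q$, the agent retires with tag $0$. With probability $q$ it *wins*. It then receives a uniform tag in $[K]$ and, independently, the next round $y'=\min\{j+G,N+1\}$, where $\mathbb P(G=i)=2^{-i}$ for $i\ge1$.
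- **Action 1 (cash).** The agent retires with a uniform tag in $[K_j]$.

We choose $K_j$ so that cashing gives about $\Delta$ fewer nats than gambling. Let $\eta(q)$ be the binary entropy. Set $v_{N+1}=0$ and, for $j=N,\dots,1$,

$$g_j=\eta(q)+q\big(\log K+\mathcal H(y')+\mathbb E\,v_{y'}\big),\qquad K_j=\lfloor e^{g_j-\Delta}\rfloor,\qquad v_j=\log\frac{e^{g_j}+K_j}2.$$

**Lemma 6.1.** *We have $1\le K_j\le K^{2q}\le K$. The policy $\pi^\star$ is uniform outside decision states. In round $j$, it cashes with a probability $\sigma_j\in[e^{-\Delta}/4,\,e^{-\Delta}]$.*

**Specialized Agents.** A specialist remembers whether it has seen a nonzero tag, and if so it cashes at its next decision. It carries this bit in the coordinate $b$, encrypted with a one-time pad that is built into its policy. Averaged over pads, the actions that carry the bit are uniform and have no cost.

**Proposition 6.2.** *For every $m$, some specialized team of $m$ agents has*

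$$\mathcal J(\mathcal T)\ge\mathcal H^\star-14q\ell-\frac{3N^22^TK^{1+2q}}m.$$

**Identical Agents.** A shared policy can stop earlier winners from gambling in a round only by making newcomers cash as well, or by carrying information in unencrypted actions. Both are costly. If it does neither in $n$ rounds, the random skips send some agents through exactly those rounds, and these agents can collect $n+1$ large tags.

**Proposition 6.3.** *For every Markov policy $\pi$, every $n\in[N]$ and every $M\ge1$,*

$$\mathcal H_M(p_\pi)\le\mathcal H^\star-\min\left\{\frac{(N-n+1)\,\ell}{16N},\ \ \frac{q^{n+1}}{16^N}\big((n+1)\log K-\log M\big)_+\right\}.$$

> **Takeaways.** For finite-trials trajectory entropy, specialization can give superpolynomial acceleration over identical Markov agents. In the regimes of Corollary 4.3, adding memory and communication to the specialists leaves the fixed-horizon exponent unchanged, and changes the unrestricted exponent by at most a constant factor.

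## 7. Related Work

**Parallel Entropy Maximization.** The closest work is De Paola et al. (2025), from which we take the model and the question. De Paola et al. (2026) scale the state entropy objective to continuous control, running a few dozen policies on up to a thousand replicas. Neither paper determines how many identical agents are needed to match a team.

**Trajectory Entropy.** Savas et al. (2020) study planning for this objective. Tiapkin et al. (2023) give the Bellman equations behind (1) and bound the cost of learning an optimal policy. Both consider the entropy of the true trajectory law. Lemma 3.3 uses standard plug-in bias arguments, and (3) is a weak form of a bound of Paninski (2003).

**Finite Trials and Memory.** Markov policies are known to be suboptimal for several finite-trials objectives (Mutti et al., 2022a,b; Santos et al., 2025). For max@$k$, Poiani et al. (2026) prove a constant-factor gap. They also use the familiar device of merging histories before a choice between a safe and a risky action, as each of our rounds does. These results compare policy classes at the same number of trials. Our lower bounds compare Markov agents with Markov agents, and they survive a superpolynomial increase in the number of trials.

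**Exploration with Multiple Agents.** Gaps between shared and heterogeneous policies at equal team size are known in cooperative games (Zhong et al., 2024; Amir et al., 2025). Writing memory into the environment through actions was studied by Peshkin et al. (1999). Our encoding is the one-time pad (Shannon, 1949), and the tail bound for Algorithm 1 is the classical mean-residual-life argument of reliability theory (see Klefsjö, 1982).

## 8. Conclusions

We determined the worst-case acceleration that specialization provides over identical Markov agents for trajectory entropy. The exponent is exact for each fixed horizon with two actions and small fixed $\epsilon$, and it is tight up to a constant factor over all horizons.

The results concern worst-case environments, and the lower bounds take effect only for very large $m$. They do not address state entropy or the cost of learning the policies. The leading constant in the exponent $\Theta(\log\log m)$ remains open. For unbounded action sets, our bounds on the fixed-horizon exponent differ by $1/2$.

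## References

- Amir, M., Bettini, M., and Prorok, A. When is diversity rewarded in cooperative multi-agent learning? arXiv:2506.09434, 2025.
- De Paola, V., Zamboni, R., Mutti, M., and Restelli, M. Enhancing diversity in parallel agents: A maximum state entropy exploration story. *ICML*, 2025. arXiv:2505.01336.
- De Paola, V., Mutti, M., Zamboni, R., and Restelli, M. K-Myriad: Jump-starting reinforcement learning with unsupervised parallel agents. arXiv:2601.18580, 2026.
- Derman, C. and Strauch, R. E. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 1966.
- Hazan, E., Kakade, S., Singh, K., and Van Soest, A. Provably efficient maximum entropy exploration. *ICML*, 2019.
- Klefsjö, B. The HNBUE and HNWUE classes of life distributions. *Naval Research Logistics Quarterly*, 1982.
- Mutti, M., De Santi, R., and Restelli, M. The importance of non-Markovianity in maximum state entropy exploration. *ICML*, 2022a.
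- Mutti, M., De Santi, R., De Bartolomeis, P., and Restelli, M. Challenging common assumptions in convex reinforcement learning. *NeurIPS*, 2022b.
- Paninski, L. Estimation of entropy and mutual information. *Neural Computation*, 2003.
- Peshkin, L., Meuleau, N., and Kaelbling, L. P. Learning policies with external memory. *ICML*, 1999.
- Poiani, R., Bernasconi, M., and Celli, A. Theoretical foundations of max@$k$ reinforcement learning. arXiv:2607.17823, 2026.
- Santos, P. P., Sardinha, A., and Melo, F. S. Solving general-utility Markov decision processes in the single-trial regime with online planning. arXiv:2505.15782, 2025.
- Savas, Y., Ornik, M., Cubuktepe, M., Karabag, M. O., and Topcu, U. Entropy maximization for Markov decision processes under temporal logic constraints. *IEEE Transactions on Automatic Control*, 2020.
- Shannon, C. E. Communication theory of secrecy systems. *Bell System Technical Journal*, 1949.
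- Tiapkin, D., et al. Fast rates for maximum entropy exploration. *ICML*, 2023. arXiv:2303.08059.
- Zhong, Y., et al. Heterogeneous-agent reinforcement learning. *JMLR*, 2024. arXiv:2304.09870.

## Appendix A. Main Proofs

Throughout, $B=\log m$. For a Markov policy $\pi$, write

$$r_{-1}=-\log\mu(s_0),\qquad r_t=-\log\big(\pi_t(a_t\mid s_t)P(s_{t+1}\mid s_t,a_t)\big)\quad(0\le t<T).$$

These terms are nonnegative and sum to $-\log p_\pi(\tau)$. Define $\bar r_t$ in the same way, using the team's policy $\bar\pi(a_t\mid h_t)$.

### A.1. Proof of Lemma 3.3

Each $\rho(\tau)$ has mean $\bar p(\tau)$, and is either $0$ or at least $1/m$. Hence

$$\mathbb E[-\rho(\tau)\log\rho(\tau)]\le\bar p(\tau)\log m.$$

By Jensen's inequality, the left side is also at most $-\bar p(\tau)\log\bar p(\tau)$. Summing the smaller bound over $\tau$ gives $\mathcal J(\mathcal T)\le\mathcal H_m(\bar p)$.

For $M$ independent samples, we have $\mathcal H(\rho)=-\frac1M\sum_i\log\rho(\tau^i)$ and $\mathbb E[\rho(\tau^i)\mid\tau^i]\le p_\pi(\tau^i)+1/M$. Jensen's inequality gives

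$$\mathcal J_M(\pi)\ge-\mathbb E_\pi\log\big(p_\pi(\tau)+1/M\big).\tag{5}$$

Put $Z=\min\{C,\theta\}$. Then $p_\pi(\tau)+1/M\le e^{-Z}(1+e^\theta/M)$, which yields (2). The right side of (5) also equals $\mathcal H(p_\pi)-\mathbb E_\pi\log\big(1+1/(Mp_\pi(\tau))\big)$, so $\log(1+x)\le x$ yields (3). ∎

### A.2. Proof of Theorem 4.1(a)

Let $d_t$ be the law of $s_t$ under $\bar p$. Define $\pi_t(a\mid s)=\bar p(a_t=a\mid s_t=s)$, arbitrarily where $d_t(s)=0$. By induction on $t$, the triple $(s_t,a_t,s_{t+1})$ has the same law under $p_\pi$ and $\bar p$. Set

$$x_t=-\log d_t(s_t),\qquad\lambda=\log\frac{2T|\mathcal A|}\epsilon,\qquad\gamma_t=\min\{(B-x_t)_+,\ x_{t+1}+\lambda\}.$$

Note that $\gamma_t$ depends only on $(t,s_t,s_{t+1})$. Under $\pi$, define the credits

$$c_{-1}=\min\{B,x_0\},\qquad c_t=\min\{r_t,\gamma_t\},\qquad C=\sum_{t=-1}^{T-1}c_t.$$

Since $x_0=r_{-1}$, we have $C\le-\log p_\pi(\tau)$. The proof has three steps.

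**Decomposing the Clipped Entropy.** Under $\bar p$, let $I_t=-\log\bar p(h_t)$. Then $I_0=x_0$ and $I_{t+1}-I_t=\bar r_t$. Also $I_t\ge x_t$, because a history is no more likely than its last state. Therefore

$$\min\{B,I_{t+1}\}-\min\{B,I_t\}=\min\{\bar r_t,(B-I_t)_+\}\le\min\{\bar r_t,\gamma_t\}+(\bar r_t-x_{t+1}-\lambda)_+.$$

Moreover,

$$\mathbb E_{\bar p}\big[e^{\bar r_t-x_{t+1}}\mid h_t\big]\le\sum_{a,s'}d_{t+1}(s')=|\mathcal A|.$$

As $z_+\le e^z$, the term $(\bar r_t-x_{t+1}-\lambda)_+$ has mean at most $|\mathcal A|e^{-\lambda}=\epsilon/(2T)$. Summing over $t$ gives

$$\mathcal H_m(\bar p)\le\mathbb E\,c_{-1}+\sum_{t=0}^{T-1}\mathbb E_{\bar p}\min\{\bar r_t,\gamma_t\}+\frac\epsilon2.\tag{6}$$

**Passing to the Markov Policy.** For fixed $t,s,a,s'$, the function

$$z\mapsto zP(s'\mid s,a)\min\big\{-\log(zP(s'\mid s,a)),\ \gamma_t\big\}$$

is concave, being the minimum of a concave and a linear function. We have $\pi_t(a\mid s)=\mathbb E_{\bar p}[\bar\pi(a\mid h_t)\mid s_t=s]$. Applying Jensen's inequality given $s_t$ and summing over $a,s'$ yields

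$$\mathbb E_{\bar p}\min\{\bar r_t,\gamma_t\}\le\mathbb E_\pi c_t.$$

With (6) and Lemma 3.3, this shows $\mathbb E_\pi C\ge\mathcal J(\mathcal T)-\epsilon/2$.

**Pairing Consecutive Credits.** For $0\le t<T$, we have $c_{t-1}\le\min\{B,x_t+\lambda\}$ and $c_t\le(B-x_t)_+$. Hence $c_{t-1}+c_t\le B+\lambda$, and the first pair even satisfies $c_{-1}+c_0\le B$. Split the $T+1$ credits into $k$ consecutive groups, all pairs except possibly the last. This gives

$$C\le\theta:=kB+(k-1)\lambda.$$

By (2), we have $\mathcal J_M(\pi)\ge\mathcal J(\mathcal T)-\epsilon$ for

$$M=\lceil2e^\theta/\epsilon\rceil=\Big\lceil\frac2\epsilon\Big(\frac{2T|\mathcal A|}\epsilon\Big)^{k-1}m^k\Big\rceil\le\Big(\frac{2T|\mathcal A|m}\epsilon\Big)^k.\tag{7}$$

It remains to remove the dependence on $|\mathcal A|$. If $|\mathcal A|^T<2m$, then $|\mathcal A|^{k-1}\le\sqrt{2m}$, so the number $M$ in (7) is $O_{T,\epsilon}(m^{k+1/2})$. Otherwise, the uniform policy gives every trajectory probability at most $1/(2m)$. By (5), $2m$ copies of it attain at least $\log m\ge\mathcal J(\mathcal T)$. ∎

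### A.3. Proof of Theorem 4.2(a)

Let $\pi$ and $U_t$ be given by Algorithm 1, and set $U=\mathbb E_\mu\min\{B,r_{-1}+U_0(s_0)\}$. All these values lie in $[0,B]$.

**Bounding Every Team.** Let $\bar R_t=\sum_{i=t}^{T-1}\bar r_i$. We claim that

$$\mathbb E_{\bar p}[\min\{B,\bar R_t\}\mid h_t]\le U_t(s_t).$$

This holds at $t=T$. For the inductive step, use

$$\min\{B,\bar R_t\}=\min\big\{B,\ \bar r_t+\min\{B,\bar R_{t+1}\}\big\}.$$

By Jensen's inequality and the induction hypothesis, its expectation given $h_{t+1}$ is at most $\min\{B,\bar r_t+U_{t+1}(s_{t+1})\}$. Averaging given $h_t$ produces the objective of Algorithm 1 at $\nu=\bar\pi(\cdot\mid h_t)$, which proves the claim. The same step at the initial state gives

$$\mathcal J(\mathcal T)\le\mathcal H_m(\bar p)\le U.$$

**Assigning Credits.** Under $\pi$, for $-1\le t<T$, let

$$c_t=\min\{B,r_t+U_{t+1}(s_{t+1})\}-U_{t+1}(s_{t+1}),\qquad C=\sum_{t=-1}^{T-1}c_t.$$

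Then $0\le c_t\le r_t$ and $c_t+U_{t+1}(s_{t+1})\le B$. By the choice of $\pi$ and backward induction,

$$\mathbb E_\pi\Big[\sum_{i\ge t}c_i\ \Big|\ h_t\Big]=U_t(s_t)\quad(t\ge0),\qquad\mathbb E_\pi C=U.$$

**Bounding the Tail.** Fix $\theta\ge0$. Consider the event that the partial sums of the credits first exceed $\theta$ at index $t$. It is determined by $h_{t+1}$. On this event $C>\theta$, and

$$\mathbb E_\pi[C-\theta\mid h_{t+1}]=\Big(\sum_{i<t}c_i-\theta\Big)+c_t+U_{t+1}(s_{t+1})\le B.$$

Summing over $t$, the function $F(\theta)=\mathbb E_\pi(C-\theta)_+$ satisfies $F(\theta)\le B\,\mathbb P(C>\theta)$. Now $F$ is Lipschitz, with $F'(\theta)=-\mathbb P(C>\theta)$ almost everywhere. So $e^{\theta/B}F(\theta)$ is nonincreasing, and $F(\theta)\le Ue^{-\theta/B}$. By (2),

$$\mathcal J_M(\pi)\ge(1-e^{-\theta/B})\,U-\log(1+e^\theta/M).$$

Taking $\theta=\log M$ proves the first claim. For the second, take $\theta=B\log(2B/\epsilon)$ and $M=\lceil2e^\theta/\epsilon\rceil$. Then $Ue^{-\theta/B}$ and $\log(1+e^\theta/M)$ are each at most $\epsilon/2$. ∎

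### A.4. Proof of Lemma 6.1

Let $\bar g=2q\log K+4\log2$. We show by backward induction that $0\le v_j\le\bar g$. Assume this for all later indices. Since $\mathcal H(y')\le\mathcal H(G)=2\log2$ and $q\le1/2$, condition (4) gives

$$\Delta\le q\log K\le g_j\le q\log K+2\log2+\bar g/2=\bar g.$$

Thus $1\le K_j\le e^{g_j}$, so $0\le v_j\le g_j\le\bar g$. Also $K_j\le e^{\bar g-\Delta}\le16e^{-5}K^{2q}\le K^{2q}$.

A second backward induction shows that the value of the state $(t,y,b,u)$ is $(T-t)\log2+v_y$. Outside decision states, both actions have $Q$-value $(T-t-1)\log2+v_y$. At a decision state of round $j$, the two $Q$-values are

$$(T-t-1)\log2+g_j\qquad\text{and}\qquad(T-t-1)\log2+\log K_j.$$

Hence $\pi^\star$ is uniform outside decision states, and $\sigma_j=K_j/(e^{g_j}+K_j)$. The bounds on $\sigma_j$ follow from $\frac12e^{g_j-\Delta}\le K_j\le e^{g_j-\Delta}$. ∎

### A.5. Proof of Proposition 6.2

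**Defining the Policies.** A *key* consists of bits $\kappa_0,\dots,\kappa_{T-1}$ and $\xi_1,\dots,\xi_N$. Given a key, decode the state $(t,y,b,u)$ as

$$z=\begin{cases}1&u\ne0,\\0&u=0,\ t=0,\\b\oplus\kappa_{t-1}&u=0,\ t>0.\end{cases}$$

Outside decision states, play $z\oplus\kappa_t$. At a decision state of round $j$, cash if $z=1$, and play $\xi_j$ if $z=0$. This policy is deterministic and stationary.

Until the agent retires, $z=1$ exactly when it has seen a nonzero tag. This holds initially, and a non-decision step preserves $z$. A decision step either retires the agent or gives it a nonzero tag.

**Averaging over Keys.** Draw all key bits independently, with $\kappa_t$ uniform and $\xi_j\sim\mathrm{Bernoulli}(\sigma_j)$. Let $p$ be the resulting trajectory law. It is a mixture of policy laws, so (1) applies with the conditional action distributions of $p$.

At a non-decision step, $\kappa_t$ is independent of $(h_t,z)$. The action is therefore uniform given $h_t$, and its cost is zero.

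At a decision step, $z$ is a function of $h_t$, and $\xi_j$ is independent of $h_t$. If $z=0$, the action has the same law as under $\pi^\star$, so the cost is again zero. If $z=1$, the cost is $\log(1/\sigma_j)\le\Delta+\log4\le7\ell$.

A decision with $z=1$ occurs at most once. It requires a nonzero initial tag or a win in the first gamble, which together have probability at most $2q$. Hence

$$\mathcal H(p)\ge\mathcal H^\star-14q\ell.$$

**Counting Trajectories.** Fix the action sequence and the initial round, in at most $N2^T$ ways. With a nonzero initial tag, the agent cashes at its first decision, giving at most $K\cdot K^{2q}$ trajectories.

With a zero initial tag, the fixed action sequence determines the first decision. Cashing gives at most $K^{2q}$ trajectories. Gambling gives one losing trajectory and at most $NK\cdot K^{2q}$ winning ones, since a winner never gambles again. Altogether,

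$$|\operatorname{supp}p|\le3N^22^TK^{1+2q}.$$

Give the $m$ agents independent keys. Their trajectories are then independent samples from $p$, so (3) proves the claimed bound on average over the keys. Some fixed choice of $m$ keys attains it. ∎

### A.6. Proof of Proposition 6.3

Fix a round $j$. For $t_j<t\le t_j+\ell$, an agent playing this round is in a state $(t,j,b,0)$. Let $\alpha_t(b)$ be the probability that $\pi$ plays $1$ there. Let $\phi(b)$ be the probability of cashing in round $j$ when starting from $(t_j+1,j,b,0)$. The successive actions form a two-state Markov chain, so

$$\phi(1)-\phi(0)=\prod_{t=t_j+1}^{t_j+\ell}\big(\alpha_t(1)-\alpha_t(0)\big).\tag{8}$$

Call the round *closed* if $\phi(b^\star)>3/4$ for some $b^\star$, and *open* otherwise.

**Closed Rounds Are Costly.** Suppose round $j$ is closed, and condition on any state at time $t_j$ with $y=j$. We claim that the expected cost of the round is at least $\ell/16$. Let $\psi$ be the conditional probability of cashing in this round.

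First suppose $\psi\ge3/16$. By Lemma 6.1, cashing with probability $\alpha$ costs at least $\alpha\Delta-\log2$. The expected cost of the decision is thus at least

$$\tfrac3{16}(\ell+4)-\log2\ge\ell/16.$$

Now suppose $\psi<3/16$. A non-decision step in which some action has probability below $1/4$ costs at least $\log2-\eta(1/4)>1/8$. The action at time $t_j$ equals $b^\star$ with probability below $1/4$, since otherwise $\psi>3/16$. So this first step costs more than $1/8$.

Also, $\psi$ is an average of $\phi(0)$ and $\phi(1)$, so $\phi(1-b^\star)<3/16$. The product (8) therefore exceeds $9/16$ in absolute value, and at most one of its factors has absolute value at most $3/4$. For each remaining factor, one of $\alpha_t(0),\alpha_t(1)$ is below $1/4$ and the other is above $3/4$. If that step is not the decision, it costs more than $1/8$ whatever $b$ is. There are at least $(\ell-2)_+$ such steps, so the total cost is at least

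$$\frac{1+(\ell-2)_+}8\ge\frac\ell{16}.$$

This proves the claim.

**Few Open Rounds.** Suppose fewer than $n$ rounds are open. Then the agent's initial round is closed with probability at least $(N-n+1)/N$. All costs are nonnegative, so (1) gives

$$\mathcal H_M(p_\pi)\le\mathcal H(p_\pi)\le\mathcal H^\star-\frac{(N-n+1)\ell}{16N}.$$

**Many Open Rounds.** Otherwise, choose open rounds $j_1<\dots<j_n$. Let $E$ be the event that the initial tag is nonzero, the first $n$ rounds played are $j_1,\dots,j_n$, and the agent gambles and wins in each.

In an open round, the agent gambles with probability at least $1/4$, whatever its earlier history. Therefore

$$\mathbb P(E)\ge\frac qN\Big(\frac q4\Big)^n\prod_{i=1}^{n-1}2^{-(j_{i+1}-j_i)}\ge\frac{q^{n+1}}{N\,4^n\,2^N}\ge\frac{q^{n+1}}{16^N}.$$

Every trajectory in $E$ contains $n+1$ uniform draws from $[K]$, so its surprise is at least $(n+1)\log K$. Consequently,

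$$\mathcal H_M(p_\pi)=\mathcal H(p_\pi)-\mathbb E_\pi\big(-\log p_\pi(\tau)-\log M\big)_+\le\mathcal H^\star-\frac{q^{n+1}}{16^N}\big((n+1)\log K-\log M\big)_+.\qquad∎$$

### A.7. Proof of Theorem 4.1(b)

Choose

$$\ell=1,\qquad N=n=k-1,\qquad q=\min\Big\{\frac1{10},\frac\delta{15k}\Big\},\qquad K=\lfloor m^{1-3q}\rfloor.$$

Then $T\ge2N$. For large $m$, condition (4) holds and the number of states is at most $2(T+1)(N+1)(K+1)\le m$.

Since $K^{1+2q}\le m^{1-q}$, Proposition 6.2 gives a specialized team with

$$\mathcal J(\mathcal T)\ge\mathcal H^\star-14q-o(1)\ge\mathcal H^\star-\delta$$

for large $m$.

If $M\le m^{k-\delta}$, then

$$(n+1)\log K-\log M\ge(\delta-3kq)\log m-o(1)\longrightarrow\infty.$$

So, for large $m$, the minimum in Proposition 6.3 equals its first term, which is $1/(16N)\ge1/(8T)$. Lemma 3.3 gives $\mathcal J_M(\pi)\le\mathcal H_M(p_\pi)$, completing the proof. ∎

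### A.8. Proof of Theorem 4.2(b)

Choose

$$N=2n,\qquad q=10^{-3},\qquad\ell=\lceil100\epsilon\rceil,\qquad K=\lceil\sqrt m\rceil,\qquad T=N(\ell+1).$$

The assumption on $m$ gives

$$T\le204n\epsilon\le\frac{\log m}{100},\qquad q\log K\ge\frac{\log m}{2000}\ge105\epsilon\ge\Delta.$$

So (4) holds, and there are at most $2(T+1)^2(K+1)\le m$ states.

**The Specialists.** Using $N\le2^T$ and $K\le2\sqrt m$,

$$\frac{3N^22^TK^{1+2q}}m\le\frac{3\cdot8^T(2\sqrt m)^{1.002}}m\le7m^{-0.47}\le\frac12.$$

Proposition 6.2 therefore gives a specialized team with $\mathcal J(\mathcal T)\ge\mathcal H^\star-0.014\,\ell-1/2$.

**One Shared Policy.** Let $M\le m^{n/2}$. The first term of the minimum in Proposition 6.3 is at least $\ell/32$. The second is at least

$$10^{-3(n+1)}\,256^{-n}\cdot\tfrac12\log m\ge500\,\epsilon\ge\ell/32.$$

Hence every Markov policy satisfies

$$\mathcal J(\mathcal T)-\mathcal H_M(p_\pi)\ge\Big(\frac1{32}-0.014\Big)\ell-\frac12\ge1.725\,\epsilon-\frac12>\epsilon.\tag{9}$$

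**Several Shared Policies.** Let $\mathcal T'$ have $M$ agents, of which a fraction $w_i>0$ run the Markov policy $\pi^i$, for at most $L$ indices $i$. Its average law $\bar p'=\sum_iw_ip_{\pi^i}$ satisfies $-\log\bar p'\le-\log p_{\pi^i}+\log(1/w_i)$. By Lemma 3.3 and (9),

$$\mathcal J(\mathcal T')\le\mathcal H_M(\bar p')\le\sum_iw_i\Big(\mathcal H_M(p_{\pi^i})+\log\frac1{w_i}\Big)<\mathcal J(\mathcal T)-\epsilon+\log L.$$

The case $L=1$ gives $W_\epsilon(\mathcal T)>m^{n/2}$. ∎

### A.9. Proof of Corollary 4.3

For item 1, apply Theorem 4.1(b) with an arbitrarily small $\delta<1/(8T)-\epsilon$. It gives $W_\epsilon(\mathcal T)>m^{k-\delta}$ for all large $m$. Theorem 4.1(a) gives the upper bound $O_{T,\epsilon}(m^k)$ for all teams.

For item 2, the upper bound is Theorem 4.2(a). For the lower bound, apply Theorem 4.2(b) with $\epsilon'=\max\{1,\epsilon\}$ and

$$n=\Big\lfloor\frac{\log\big((\log m)/\epsilon'\big)}{14}\Big\rfloor-1.$$

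This choice is admissible for large $m$, because $10^6<e^{14}$. It gives

$$W_\epsilon(\mathcal T)\ge W_{\epsilon'}(\mathcal T)>m^{n/2}=m^{(1/28-o(1))\log\log m}.\qquad∎$$
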